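# Random-Edge on Perturbed Klee–Minty Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the RANDOM-EDGE simplex algorithm, started at a basis fixed in advance, does not have polynomial smoothed complexity. There is an absolute constant $C$ with the following property. For every $k$ there are linear programs of arbitrarily large dimension $n$, with at most $2n$ inequalities, on which the algorithm takes more than $n^k$ steps with high probability after Gaussian noise of standard deviation at most $n^{-C}$ has been added to every entry of the constraints.

The bound holds for all nondegenerate perturbations of such a size, random or not. The programs are nested deformed products on which the algorithm itself measures the perturbation and cancels it.

## 1 Introduction

Let a linear function be given on a simple polytope $\{x\in\mathbb R^n: Ax\le b\}$ with $m$ inequalities. The simplest randomized way to reach the optimal vertex is the following pivot rule.

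RANDOM-EDGE: Choose uniformly among the improving edges at the current vertex, and move to the other end of the chosen edge.

Gärtner, Henk & Ziegler [7] studied this rule on the cubes and deformed products of Klee & Minty [12]. They found it to be at most quadratic there, although these programs have exponentially long monotone paths. Their lower bound for the cubes was made tight by Balogh & Pemantle [4]. Superpolynomial lower bounds were later found for abstract cubes [13] [8] and, by Friedmann, Hansen & Zwick [6], for linear programs.

Such worst-case examples depend on extremely precise data. **Smoothed analysis** asks whether bad behavior disappears when small independent Gaussians are added to all entries of $A$ and $b$. Spielman & Teng [15] proved that it does for a shadow vertex algorithm: the expected number of steps is polynomial in $n$, $m$ and $1/\sigma$, where $\sigma$ is the standard deviation. See Bach & Huiberts [3] for a much sharper bound. Spielman and Teng named randomized pivot rules among the good candidates for a similar theorem.

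The lower bounds of [9] [3] in this model are polynomial. Superpolynomial bounds are known for some deterministic rules when the zero entries are left unperturbed [2] [5]. Our main result is that RANDOM-EDGE stays superpolynomial when every entry is perturbed.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $k$ and infinitely many $n$, there is a program $\min\{c^tx:\bar Ax\le\bar b\}$ with $n$ variables, at most $2n$ inequalities, and rows of $(\bar A,\bar b)$ of norm at most $1$, with the following property.*

*Let $0<\sigma\le n^{-C}$, and add an independent Gaussian of mean $0$ and standard deviation $\sigma$ to each entry of $\bar A$ and $\bar b$. Then, with probability $1-o(1)$, the feasible region is a simple polytope, the first $n$ inequalities define a vertex, and* RANDOM-EDGE *started at this vertex takes more than $n^k$ steps.*

Taking $\sigma=n^{-C}$ shows that no polynomial in $n$, $m$ and $1/\sigma$ bounds the expected number of steps. The starting basis does not depend on the noise. Theorem 1 follows from a statement about arbitrary perturbations.

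**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $L\ge1$ and infinitely many $N$, there is a program $\max\{c^tx: Ax\le b,\ x\ge0\}$ with between $N^4$ and $N^5$ variables, $(\log N)^{O_L(1)}$ rows, and entries of modulus at most $N^{C_0}$, with the following property.*

*Every nondegenerate program obtained by changing each entry of $A,b,c$ by at most $N^{-C_0}$ has a bounded feasible region with the origin as a vertex. Started there,* RANDOM-EDGE *takes at least $N^L$ steps with probability $1-o(1)$, uniformly in the perturbation.*

Making a known example well conditioned cannot give such a result. If all slacks at the visited vertices are polynomially related, the objective converges geometrically; compare Kitahara & Mizuno [11]. A long path has to visit vertices whose slacks are far smaller than the noise, and the algorithm has to find them.

Our programs have levels $0,\dots,L$ of decreasing scale. Each level is a deformed product of polygons that counts to $N$. At each count it measures the noise in all deeper inequalities, cancels the leading digits, and then runs the next level. The difficulty is that many edges which undo these corrections are improving, and RANDOM-EDGE keeps taking them. We make these edges short and push the algorithm back along them.

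Deformed products come from [12] [1]. Delaying a pivot by many random steps which a faster process keeps resetting is an idea of [6]. Gaining precision in stages, at a loss in size, resembles the differencing method [10], and our measurements are a form of searching with errors [14]. The use of clocks follows [4] and the void flips of [7].

Section 2 describes the building blocks, and Section 3 assembles them. Theorem 2 is proved in Section 4, and Theorem 1 in Section 5.

## 2 Combinatorial Models

Fix $L$. Let $\rho$ be a large power of two, $N=\rho^{10L+20}$ and $\ell=\log_2N$. We write plog for any quantity bounded by $\ell^{O_L(1)}$, and $X\ll Y$ if $Y/X$ exceeds every such quantity. *Exponents in $N^{O(1)}$ never depend on $L$.* An integer $g_0$, depending only on $L$, is fixed in Section 4. Put

$$g=2\ell^2+1,\quad \alpha=N^{-18},\quad R=N^{100},\quad \kappa=N^{-1000},\quad \kappa'=N^{19}\kappa,\quad \theta=N^{120}\kappa .$$

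We maximize, and call the coefficient of a variable in the objective its *price*. Each block has a scale $s>0$.

**Polygons.** Let $K$ be odd. Let $\gamma_0,\dots,\gamma_K$ be linear forms in variables outside the block, with $\gamma_{K-k}=-\gamma_k$. Set $\Gamma_1=(K-1)\gamma_0/2$ and $\Gamma_{k+1}=\Gamma_k-\gamma_k$. The polygon has coordinates $t,t'$ and facets $h_k\ge0$, where

$$h_0=t',\qquad h_k=(K+1-2k)t+k(k-1)s-t'-2\Gamma_k\quad(1\le k\le K).$$

As long as all $\Gamma_k$ are $o(s)$, it has vertices $k=0,\dots,K$, and vertex $k$ lies on the facets $k$ and $k+1$ modulo $K+1$. Direct computation gives

$$t=ks+\gamma_k+\begin{cases}(h_0+h_1)/(K-1),&k=0,\\ (h_k-h_{k+1})/2,&0<k<K,\\ -(h_K+h_0)/(K-1),&k=K.\end{cases}\tag{1}$$

Thus, if $t$ has price $F$, then at vertex $k$ the form $F\gamma_k$ is added to the objective of the other variables. Walking $0,1,\dots,K$ with $F=1$ and walking back with $F=-1$ produce the same sequence of forms. We call these forms *instructions*.

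**Locks.** To *lock* a facet $h\ge0$, put $\alpha_0=\alpha$, $\alpha_1=\dots=\alpha_g=1$ and $\bar g=g+\alpha$. Introduce variables $\pi_1,\dots,\pi_g$, and define $\pi_0$ by $\sum_{i=0}^g\alpha_i\pi_i=0$. Replace the facet by

$$z_i=h-\pi_i\ge0\quad(\textit{keys}),\qquad w_i=\pi_i+\lambda_i\kappa s\ge0\quad(\textit{walls}),\qquad 0\le i\le g .$$

The factors $\lambda_i\in[1,2]$ are chosen below. Keys and walls with $i\ge1$ are *ordinary*.

These inequalities imply $h\ge0$ and $|\pi_i|\le\kappa's$. The slacks $z_i$ and $w_i$ cannot both vanish, and not all walls can vanish. This remains true if the inequalities are shifted by $o(\kappa s)$.

If some key vanishes, the lock is *engaged*, and we regard the facet as tight. The vertices then correspond to the nonempty sets $S$ of vanishing keys, with $w_i=0$ for $i\notin S$. Entering wall $i$ into the basis adds $i$ to $S$, and entering key $i$ removes it. The facet is left when the last key enters. If no key vanishes, the lock is *free*, and $\pi$ ranges over a simplex. At corner $i$ of this simplex only $w_i$ is positive.

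A lock is *shut* if all its keys vanish. It is *at home* if it is shut, or free at corner $0$.

Write the objective as $-uh+\sum\alpha_iP_i\pi_i$. At the vertex $S$ it equals a constant plus

$$\sum_{i\notin S}\alpha_i(P_i-\varphi)w_i-\sum_{i\in S}\alpha_i(P_i-\varphi)z_i,\qquad \varphi=\frac{\sum_{i\in S}\alpha_iP_i-u}{\sum_{i\in S}\alpha_i}.\tag{2}$$

For a free lock at corner $i$, take $S=\{i\}$ and $u=0$. The *standard prices* are $P_0=N^{16}$ and $P_1=\dots=P_g=0$. The next lemma is read off from (2).

**Lemma 3.** *Assume standard prices and $|u|\le N^5$.*

1. *Wall $0$ is improving whenever it vanishes. Key $0$ is nonimproving unless $S=\{0\}$. At corner $0$ of a free lock no wall is improving.*
2. *If $u\ge1/(2N)$, call the lock* held. *Then all vanishing walls are improving and no key is.*
3. *If $u\le N^{-3}$, call the lock* pushed. *Then, for $0\in S$, all vanishing ordinary keys are improving and no ordinary wall is. At $S=\{0\}$, key $0$ has reduced cost $-u$.*

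*Apart from this last one, these reduced costs have modulus at least $2N^{-3}$. Part 1 survives changes $\ll N^{16}$ in $P_1,\dots,P_g$. Parts 2 and 3 survive changes $\ll N^{-2}$.*

**Gates.** A gate has $\ell$ rows that watch a family of locks. For each row and each lock we choose $\eta\in\{\pm1\}^g$ with sum $\eta_0=\pm1$. The row *reads* $\sum_{i\ge1}\eta_i\pi_i$ from that lock.

The slacks that vanish at home are the *displacements* of the lock; we rescale $z_0$ by $\alpha/\bar g$. Up to a constant, the reading is a linear form in the displacements. The coefficient $\chi$ is $-\eta_i+\eta_0/\bar g$ for an ordinary key, $\eta_0$ for key $0$, and $\eta_i$ for a wall.

A *gate system* has at most $3g_0$ displacements $y\ge0$, and possibly one more variable $T\ge0$. Its other constraints are rows $\sum\chi y\le\lambda b$ or $\sum\chi y\le\lambda b+T$, and walls $y_i-\sum y/\bar g\le\lambda b$, where the last sum is over the ordinary keys of one lock. Each such constraint has a prescribed scale $b>0$ and its own factor $\lambda\in[1,2]$.

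**Lemma 4.** *For plog many locks and gates, the signs and factors can be chosen as follows.*

1. *Any $3g_0$ displacements watched by a gate all have coefficient at least $1/2$ in some row of it.*
2. *Each of plog many prescribed gate systems is simple, and its basis matrices have inverses of norm plog. Its combinatorial type survives relative changes of size $\rho^{-1/2}$ in the numbers $\lambda b$.*

*Proof.* A random row has $3g_0$ prescribed signs with probability at least $3^{-3g_0}$. There are $\ell$ independent rows and plog many requirements. This proves part 1.

Every minor of a gate system is a polynomial in $1/\bar g$ of bounded degree with bounded integer coefficients. So it is zero or has modulus at least $1/\mathrm{plog}$. Each minimal linear dependence among the constraints has such minors as coefficients, and involves a constraint with a factor $\lambda$. Choose the factors independently and uniformly. By a union bound, we may assume that in every dependence the combination of right-hand sides is at least $1/\mathrm{plog}$ times the largest scale involved. Its sign therefore survives the stated changes. These signs determine the combinatorial type. □

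## 3 The programs

For $0\le j\le L$ put

$$\mu_j=N^{-150}\rho^{-2j},\qquad \omega_j=\mu_j\theta/\rho,\qquad \nu_j=\omega_j/\sqrt\rho,\qquad \delta_j=\omega_j/(R\rho^3).$$

Let $f=1/N$ and $M=N^4$. Three more numbers $\beta,\tau,\varepsilon$ are chosen in this order, each of the form $N^{-c}$ with a sufficiently large absolute constant $c$. The last one bounds the perturbation.

**Levels.** The *ancestors* of level $j$ are the levels $0,\dots,j-1$, and its *parent* is level $j-1$. Its scale is $s_j$, where $s_0=1$ and $s_{j+1}=a_j/R$ for a variable $a_j$ of level $j$. It consists of the following blocks.

- *Polygons* $0,\dots,D$, where $D=\lceil\ell/\log_2K\rceil$ and $K=K_j$. For $i\ge1$, polygon $i$ has $\gamma_k=(-1)^kK^{-4}t_{i-1}$. These polygons form the *counter*. Polygon $0$ is the *sequencer*.
- *Bits*, that is, intervals $0\le v\le s_j$, if $j<L$. One of them is $a_j$. The others are listed below.
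- A lock on every facet of these polygons and bits.
- A *triangle* $p^+,p^-\ge0$, $p^++p^-\le s_j$.
- If $j\ge1$, a *gate* with variables $\xi_r\ge0$ and rows $\mu_j(\lambda_r\theta s_j-\Sigma_r-\xi_r)\ge0$. Here $\Sigma_r$ is the sum of the readings from all locks of the ancestors, with those of the parent multiplied by $N^{-9}$.
- If $j<L$, the *parking row* (3).

The *start constraints* are the keys of the polygon facets $0,1$ and of the lower facets of the bits, the ordinary walls of all other locks, and the signs of $\xi_r$ and $p^\pm$. Their slacks form a coordinate system, whose origin is our starting vertex. All other constraints are called *rows*. The parking row is

$$\rho\omega_js_j+N^{-70}a_j-H_j\sum x\ \ge0,\qquad H_j=N^{25}\rho^{2(L-j)},\tag{3}$$

where $x$ runs over the start slacks of the deeper levels, except their $p^\pm$.

**Corrections.** Let $d_1\ge d_2\ge\cdots$ list the numbers $2\nu_j,\nu_j,\nu_j/2,\dots$, down to one in $[\delta_j,2\delta_j)$, each repeated $16g_0+2$ times. For every row $i$ of a deeper level, level $j$ has a *selector* bit $A_i$, *probe* bits $B_{ik}$ and *memory* bits $C_{ik}$. To the slack of row $i$ we add

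$$10\omega_j(s_j-a_j)+2\omega_j(p^+-p^-)-9\omega_jA_i-\sum_k\Big(\omega_j-d_k+\sum_{l>k}d_l\Big)B_{ik}+\sum_kd_k(s_j-2C_{ik}).\tag{4}$$

**Objective and instructions.** Each level contributes

$$-K^{4D}t_D-3f\sum_{\text{bits}}v+N^{-2}\sum_{\text{locks}}\pi_0-N^{15}\sum_r\xi_r-2\omega_j\beta(p^++p^-)$$

to the objective. In the variables of level $j$, define $\mathrm{FWD}_j=2K^{4D}t_D$ and $\mathrm{WORK}_j=2f\sum v$. We add $\mathrm{FWD}_0+\mathrm{WORK}_0$ to the objective.

The *slow locks* of a level are those of the counter and of the upper facets of the memory bits. The sequencer uses three kinds of instruction lists.

- A *round* consists of $\pm N^{24}\alpha_i\sum_{\text{slow locks}}\pi_i$ for $0\le i\le g$, and $\pm2N^{15}\xi_r$ for all $r$. Both signs occur, and the list begins and ends with the instruction $0$. A *cleaning* is $g_0+1$ rounds.
- The *test* $(i,k)$ is, with $U=2fA_i$ and $V=U+2fB_{ik}$,
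$$U,\quad V,\quad V+(f+\beta d_k)C_{ik},\quad V,\quad U.$$
- The *call* is, with $f'=N^6\rho\theta$,
$$(f+f')a_j,\quad 2fa_j,\quad 2fa_j+\mathrm{FWD}_{j+1},\quad 2fa_j+\mathrm{WORK}_{j+1},\quad (f-f')a_j .$$
From each of these five forms we subtract $R^{-2}(p^++p^-)$.

The list $\gamma_0,\dots,\gamma_{(K-1)/2}$ begins with a cleaning. Then come all tests, in lexicographic order, and the call, each followed by a cleaning. The rest is padded with zeros. Level $L$ has no tests and no call. The second half is given by $\gamma_{K-k}=-\gamma_k$. There the cleanings are again cleanings, while the negated tests and call raise the price of no bit.

We choose $K_L,K_{L-1},\dots,K_0$ in this order, each odd and plog, large enough for the list and for $\ell^{6D}\le\rho$. The number of constraints is then plog. In the rows of levels deeper than $j$, all coefficients of start slacks have modulus at most $H_{j+1}$.

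**Copies.** Finally, we replace the slack of each constraint by a sum of nonnegative variables, its *copies*, which form a *class*. For a row, copy $0$ is the usual slack variable. The price of copy $r$ is lowered by the *surcharge* $\tau r/M$. At level $j$ the class sizes are as follows.

| class | size |
|---|---|
| keys of polygon $i\ge1$ | $\rho^{5j}\ell^{6(D-i)}$ |
| upper keys of memory bits | $\rho^{5j+2}$ |
| keys of the sequencer | $\rho^{5j+3}$ |
| other keys | $\rho^{5j+4}$ |
| walls | $\rho^{5j+9}$ |
| $p^+$ and $p^-$ | $M$ |
| all others | $\rho^{5L+9}$ |

For facet $0$ of each polygon, the key classes are larger by a factor $\ell^3$. The classes $p^\pm$ are *quick*, and all others are *sticky*. There are at most $\sqrt N$ sticky variables.

One last inequality bounds the sum of all variables by $N$. It will never be tight, and we ignore it. The program now has the form and size stated in Theorem 2, and its right-hand side is at least $N^{-O(1)}$.

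## 4 Bounds for RANDOM-EDGE

Fix a nondegenerate perturbation of entrywise size at most $\varepsilon$. In terms of class totals, it shifts each row by an amount that depends on the vector $x$ of all copies. Between two points $x,x'$ this shift changes by at most $\varepsilon\|x-x'\|_1$.

**Clocks.** Give each variable an independent Poisson clock of rate $1$. When its clock rings, the variable enters the basis if it is improving. The resulting pivots are those of RANDOM-EDGE. We consider times up to $N^{L+2}$.

A *fault* is a ring of a sticky variable within time $N^{-3}$ of another such ring. For $g_0$ large enough in terms of $L$, Poisson tail bounds give the following with probability $1-o(1)$.

**(C1)** For each power $\lambda$ of $\rho$ with $1\le\lambda\le N$, every interval of length $\rho^{-1/2}/\lambda$ contains at most $g_0$ rings of classes of size at most $\ell^3\lambda$.

**(C2)** Every interval of length $1$ contains at most $g_0$ faults.

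All other probabilistic assertions below fail with conditional probability $e^{-\Omega(\ell^2)}$ and are used $N^{O(L)}$ times. We assume that they all hold. One of them is the following.

**(C3)** Outside tests, a pushed lock with $u<0$ and key classes of size $\lambda$ is left within time $3\ell^2/\lambda$. In that time a lock with key classes of size at most $\lambda/\ell^3$ loses fewer than $g/4$ keys.

We use (C3) for polygons and memory bits, where Lemma 6 will show that each ring of an improving key is a pivot. The second assertion fails with probability at most $2^{g+1}(3/\ell)^{g/4}$.

Call a basis *quiet* if each quick class has a copy that is not improving. The next lemma needs no information about the geometry.

**Lemma 5.** *Start from any feasible basis at time $t-1/M$. Suppose that no sticky clock rings up to time $t+1/M$, except possibly that of a given variable $z$ at time $t$. With probability at least $1/\mathrm{plog}$, the basis just before $t$ is quiet and, if $z$ rings and is improving there, a quiet basis containing $z$ is reached by time $t+1/M$.*

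*Proof.* Let $q=2L+2$. Let $X$ consist of one nonbasic copy from each of the $q$ quick classes. Define a path by entering improving members of $X$, in a fixed order of preference, as long as possible. Variables outside $X$ never return, and at most $q$ of them leave. So the path has at most $(q+1)2^q$ steps. It ends at a quiet basis, which is optimal on the face spanned by itself and $X$.

If $z$ is given and improving there, enter it and continue in the same way. The final basis is quiet. It contains $z$, because it is better than the previous optimum.

The *type* of $X$ records the entering and leaving variables, with members of $X$ named by their classes. There are plog many types, so the $X$ of some type form a set $\mathcal G$ of density $p\ge1/\mathrm{plog}$. Repeatedly delete from $\mathcal G$ any coordinate line on which its density is below $p/2q$. At most half of $\mathcal G$ is lost.

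Now start with any remaining $X$. Whenever the type prescribes that a class enters, replace that coordinate of $X$ by a uniformly random copy. We remain in $\mathcal G$ with probability at least $p/2q$. The replaced coordinate was nonbasic, so the current basis also lies on the path of the new $X$. Hence these random copies, ringing in this order, realize the type with probability $1/\mathrm{plog}$. The prescribed pattern of classes rings before and after $t$ with probability bounded below in terms of $L$. □

In particular, we may assume that every interval of length $N^{-3}$ without sticky rings contains a quiet basis.

**Stages.** The intended behavior is as follows. A *pass* is one traversal of the sequencer, and a *run* is one traversal of the counter, with a pass at each of its states. A run of level $j$ is *working* if $\mathrm{WORK}_j$ is in force, and *idle* otherwise. In an idle run all bits have negative prices.

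In a working run, the third instruction of each call causes an idle forward run of the next level. The fourth causes a working backward run. We are in *stage $j$* when $j$ is the deepest level started in this way.

Consider a row of level at least $j$, including its perturbation. Remove from its slack

- the terms in $s_j$ and in the variables of levels at least $j$,
- the terms in the ancestors' $p^\pm$, and the term $10\omega_{j-1}(s_{j-1}-a_{j-1})$,
- for a gate row, the terms $-\mu\chi y$ of the displacements $y$ of levels at most $j-2$.

What remains is its *error* $\mathrm{err}_j$. We shall maintain three conditions in stage $j$.

**(I1)** For each $i\le j$, all rows of level at least $i$ have $|\mathrm{err}_i|\le\nu_iR^{-i}$.

**(I2)** The ancestors' bits and polygons stay on their facets, apart from the parent's step between two runs. Each $a_i$ with $i<j$ is on its upper facet. At most $3g_0$ displacements of levels at most $j-2$ are positive. The ancestors' $p^\pm$ shift rows by at most $2\omega_js_j$.

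**(I3)** Either $a_j$ is on its lower facet, and so are all selectors and probes except those of the current test. Or level $j$ is in a call, the deeper start slacks vanish, (I1) holds for $j+1$, and the only positive displacements of the ancestors are at most $3g_0$ ordinary keys.

These conditions give $s_j=(1+o(1))R^{-j}$. The following lemmas hold as long as the conditions do. At the end we check that none of the conditions can be the first to fail.

**The bases.** During test $(i,k)$, row $i$ is *selected*. A *model vertex* is a choice of a vertex in each block, with the selected row ignored. Here the gate of level $j$, the displacements it bounds and its $\xi_r$ form one block, and the parking row defines a simplex. In the second case of (I3), the gate block also includes $a_j$, the next gate and the displaced keys of the parent. *Model reduced costs* are those of the unperturbed program without copies.

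**Lemma 6.** *At every feasible point, the tight constraints other than the selected row are all tight at one model vertex. The basis matrix of a model vertex has an inverse of norm $N^{O(1)}$.*

*Proof.* The rows of a level $i\le j$ are shifted by at most $3\omega_is_i$. This is $\ll\kappa s_i$, and it is a fraction $O(1/\rho)$ of the constant terms of the gate and parking rows. All $\Gamma_k$ are $o(s_i)$. So these blocks have the types described in Section 2.

By Lemma 4, displacements of levels at most $j-2$ are $O(\theta s_j)$. Since $\theta/\alpha\ll\kappa R^2$, they cannot make another key or wall tight. They cannot reach an older gate either.

It remains to consider deeper rows. In the first case of (I3), the parking row limits the effect of the deeper sticky variables on any such row to $2\omega_js_j/\rho$. The displacements contribute $O(\mu_{j+1}\theta s_j)=O(\omega_js_j/\rho)$. Errors and memory bits contribute $O(\nu_js_j)$, with constants depending on $L$. So the term $10\omega_js_j$ in (4) keeps all unselected deeper rows slack, except that a deeper triangle may use up its own row. Such a triangle has size $O(\omega_js_j)$, and its effect on other rows is $\ll\delta_js_j$.

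In the second case, put $T=10\rho\theta(s_j-a_j)$. The gates of levels $j$ and $j+1$ and the walls of the parent then form a gate system. A row of the second gate can be tight only if $a_j=(1-O(1/\rho))s_j$, so all errors are within the range of Lemma 4. Still deeper gates are wider by a factor $\Omega(\rho)$, and the other deeper rows are slack.

For the inverse, prescribe the slacks of the tight constraints and solve for the coordinates. The gate system costs a factor $\mathrm{plog}/\mu_L$, and a tight parking or triangle row determines a single variable. The locks and bits are then found level by level. Each level costs a factor $N^{19}$, but passes its values to deeper locks and bits with coefficients below $N^{-70}$. So these factors do not accumulate. The feedback into the gate system has relative size less than $1/R$.

The polygons are found last, from the deepest level upwards. By (1), a unit change of $t_D$ in one level changes $t_D$ in its parent by at most plog. □

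Counting variables now gives the shape of every basis. It consists of one copy of each class that is basic at a model vertex, and one *extra* variable if a row is selected.

Call the basis *regular* if no row is selected, or if the extra variable is a slack copy of the selected row. At a regular basis, reduced costs differ from the model by at most $2\tau$. A pivot there either follows a model edge or replaces a copy by one of smaller surcharge, unless the selected row stops it.

Model reduced costs are given by (1) and (2). In a run, the sequencer's $t_0$ has price exactly $\pm1$. The occurrences of a bit in tight deeper rows, in (3) and in $s_{j+1}$ change its price by less than $N^{-50}$. A memory bit of the selected row occurs in no other deeper row. So at the third instruction of its test, in a working run, its price is exactly $\beta d_k$. The ancestors' $p^\pm$ have model reduced cost $-(1+o(1))R^{-2}$.

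**Pivots during a test.** The *absorbers* are the slack of the selected row and the $p^\pm$ of levels at most $j$. If the row belongs to a triangle, its two variables are absorbers too. The *room* is the value the slack would have without the other absorbers. Once $A_i$ is on its upper facet, the room lies between $-\omega_js_j/5$ and $6\omega_js_j/5$. It may be arbitrarily close to zero, so pivots on entries of the size of the noise can occur.

**Lemma 7.** *During a test the following hold.*

1. *At most one absorber is basic.*
2. *At a quiet basis, reduced costs differ from the model by less than $N^{-4}$.*
3. *Except through faults, a nonbasic sticky class of model reduced cost at most $-N^{-3}$ stays below $\tau N^{O(1)}s_j$, and is nonbasic at each quiet basis.*
4. *A sticky class of size $\lambda$ whose model reduced cost remains at least $N^{-3}$ becomes basic at the model vertex within time $\mathrm{plog}/\lambda$.*

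*Proof.* Suppose an absorber enters while another is the extra variable. The model vertex cannot change, since absorbers only shift its rows within the range allowed in Lemma 6. Both absorbers cannot increase, since that lowers the objective. So the old one leaves. This proves part 1, and with it the last clause of (I2).

Let $y^*$ be the dual multiplier of the selected row. Reduced costs differ from the model by at most $2\tau+|y^*|N^{O(1)}$. At a quiet basis, some copy of $p^+$ and some copy of $p^-$ of level $j$ are not improving. Their coefficients in the row are $\pm2\omega_j$, and their model reduced costs are $-(2+o(1))\omega_j\beta$. Hence $|y^*|\le2\beta$, which gives part 2. In particular, the extra variable of a quiet basis has model reduced cost of modulus less than $N^{-4}$.

Let a copy $z$ of a class as in part 3 ring without a fault, and take the last quiet basis before the ring. There all quick variables have reduced cost at most $2\tau$. Until the next quiet basis, only they and $z$ can enter. As the objective does not decrease, $z\le\tau N^{O(1)}s_j$. So $z$ is not basic at the next model vertex, and by part 2 it is not the extra variable.

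For part 4, Lemma 5 shows that each ring leads with probability $1/\mathrm{plog}$ to a quiet basis containing the ringing copy. By part 2, that copy is not the extra variable. □

**One pass.** In stage $j$, call a class *slow* if its size is at most $\rho^{5j+2}$, and *fast* if it is at least $\rho^{5j+4}$. The slow classes are the keys of the slow locks, all keys of ancestors, and the walls of levels at most $j-2$. Only the sequencer's keys are neither slow nor fast. *Promptly* means within time $\mathrm{plog}\cdot\rho^{-5j-4}$.

We need one observation about the gate block at regular bases. Under a fixed instruction, it promptly reaches a vertex at which no fast edge has reduced cost at least $1$, in the units of Lemma 4. Indeed, such an edge gains at least $\theta s_j/(R\cdot\mathrm{plog})$. The prices in the block vary by less than $R^{-5}$, so the at most $N$ other pivots in it cannot undo this gain. The block has only plog many vertices.

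**Lemma 8.** *Suppose a pass begins with the sequencer's engaged locks shut, all bits shut at $0$, and at least $g/2$ vanishing keys in each engaged lock of the counter. Leave aside the time spent in deeper stages.*

1. *The instructions are executed in order, each for a time between $\rho^{-5j-7/2}$ and $\mathrm{plog}\cdot\rho^{-5j-3}$. A fault in a test may cause a temporary return to the preceding instruction. There are at most $g_0$ slow rings before the call, and at most $g_0$ after it.*
2. *Selectors and probes promptly follow their prices. A memory bit leaves its lower facet only in its own test. Each test ends at a regular basis.*
3. *A round without slow rings ends with all $\xi_r$, all $p^\pm$ and all deeper start slacks at zero. All locks of levels at most $j$ are then at home, except the one that the sequencer is opening.*

*Every cleaning contains a round without slow rings.*

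*Proof.* By (C3), the sequencer first leaves facet $0$, and the other lock keeps most of its keys. After that, the next facet to be left is always the one along which it arrived. That facet was held at the previous vertex, so its lock is shut. Lemmas 3 and 7 give the upper bound on the stay, and (C1) gives the lower bound.

The newly reached facet is held, and its lock shuts promptly. Before it does, a fault may send the sequencer back along the edge. The sequencer then returns, and the lock of that edge has lost at most $2g_0$ keys. Once shut, a held lock loses keys only through faults. So the two facets are never released together, and by (C2) there are at most $g_0$ setbacks. The bound on slow rings is (C1). This proves part 1 and the final assertion.

The same reasoning applies to the locks of the bits. At the last instruction of a test, the probe returns to $0$ and the room exceeds $\omega_js_j/2$. If another absorber is basic at a quiet basis, the slack of the selected row is improving. This slack is a fast class, so it enters promptly by Lemma 5, and then it stays basic. This proves part 2.

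In a round all bases are regular. At its first instruction, the $\xi_r$, the $p^\pm$ and the deeper start slacks have negative prices and are promptly replaced by fast slacks. Under $N^{24}\alpha_i\sum\pi_i$, wall $i$ is improving in every engaged slow lock with $i\notin S$, since there $\varphi\le2N^{23}$. No slow key rings, so these locks end up shut.

Choose a gate row $r$ in which all positive slow displacements of the ancestors have coefficient at least $1/2$. We check below that there are at most $3g_0$ of them. Under $2N^{15}\xi_r$, the variable $\xi_r$ has price $N^{15}$, while the displacements have price at most $N^5$. So the unique optimum on the current face of the gate block has all displacements zero, and by the observation above it is reached promptly.

At this optimum, the displaced ordinary keys of the parent have $P_i=N^6$, and their locks have $|\varphi|=O(N^6/g)$. Hence their walls enter. Whatever else is displaced returns home by Lemma 3, at the latest under the final instruction $0$. □

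**The noise drifts little.** Exchanging two copies of a large variable changes the noise by a large amount. The idle runs serve to complete these exchanges.

**Lemma 9.** *Any two points $x,x'$ of a working run of level $j$, including its calls, satisfy $\|x-x'\|_1\le N^{O(1)}s_j/\tau$.*

*Proof.* For $j=0$ this is trivial. For $j\ge1$, the preceding idle run has at least $N$ passes, so by Lemma 8 it lasts at least time $\sqrt N$. All its bases are regular. Every class that is basic throughout therefore ends with copy $0$. All other classes have totals at most $N^{O(1)}s_j$.

Let $\Psi$ be the total surcharge plus $N^{15}$ times the sum of the ancestors' $\xi_r$. At the first point $x^\circ$ of the working run, $\Psi^\circ\le N^{O(1)}s_j$. For a later point $x$, put $Z=\|x-x^\circ\|_1$.

By (I2) and Lemma 6, the objective has changed by $\Psi^\circ-\Psi$, up to $N^{O(1)}(s_j+\varepsilon Z)$. It has not decreased, so $\Psi\le N^{O(1)}(s_j+\varepsilon Z)$. The change in the class totals obeys a bound of the same form. The copies other than copy $0$ carry a total of at most $M\Psi/\tau$. Hence $Z\le N^{O(1)}(s_j+\varepsilon Z)/\tau$, and the claim follows from the choice of $\varepsilon$. □

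**Lemma 10.** *In a working pass of level $j$, condition* (I1) *holds for $j+1$ throughout the call.*

*Proof.* Fix a deeper row $i$, and measure in units of $s_j$. Apart from the terms of $A_i$, $B_{ik}$ and $C_{ik}$ in (4), its error $\mathrm{err}_{j+1}$ varies during the pass by $o(\delta_j)$. There are three sources of variation.

- The perturbation changes by $\varepsilon N^{O(1)}/\tau$, by Lemma 9.
- The locks of level $j$ contribute at most $\mu_{j+1}\kappa\cdot\mathrm{plog}$ through readings.
- The ancestors' bits and scales move by at most $N^{40}\theta$, and they have coefficients $O(\omega_0)$. The ancestors' home positions are also shifted by the $p^\pm$, which changes readings by at most $\mu_{j+1}\omega_j\cdot\mathrm{plog}$.

Rounding a bit on a facet to $0$ or $1$ also changes (4) by only $o(\delta_j)$. So there is a number $r_0$, with $|r_0|\le2\nu_j$ by (I1), such that we have to control

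$$r_k=r_0+\sum_{l\le k}d_l(1-2C_{il}).$$

Here $C_{il}\in\{0,1\}$ is the value after test $(i,l)$ and the following cleaning. That cleaning shuts the bit's lock, so the value does not change again before the call ends.

Call a test *undisturbed* if there is no fault or slow ring in it or in the two adjacent rounds. At most $4g_0$ tests of the pass are disturbed. In an undisturbed test $(i,k)$, Lemmas 7 and 8 show that the ancestors are at home and the deeper sticky start slacks vanish, up to negligible amounts. With selector and probe at $1$, the room is then

$$r_{k-1}+2d_k(1-C_{ik})+o(\delta_j).$$

If $r_{k-1}>\delta_j$, the room stays positive and all bases are regular. At the third instruction the lower lock of $C_{ik}$ is pushed, and the bit has price $\beta d_k$. So it moves to $1$, and the next round shuts its upper lock.

If $r_{k-1}<-\delta_j$, consider a pivot that takes $C_{ik}$ past $1-\delta_j/(8d_k)$. At that point neither lock of the bit is engaged, and the room is negative. So the two variables outside the model basis along this pivot are a key of the bit and some $p^+$. Per unit of $C_{ik}$, the pivot gains at most $\beta d_k$ and loses at least $(2-o(1))\beta d_k$. This is impossible, so the bit ends at $0$.

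Thus an undisturbed test moves $r$ by $d_k$ towards zero whenever $|r|>\delta_j$. Consider the $16g_0+2$ tests with one step size $d$, and the potential $\max(|r|-\delta_j-d,0)$. By induction, it starts at no more than $(8g_0+1)d$. An undisturbed test lowers it by $d$ or leaves it at zero, and a disturbed test raises it by at most $d$. So it reaches zero, and it ends at no more than $4g_0d$.

After the last test, $|r|=O(g_0\delta_j)$. This is much smaller than $\nu_{j+1}/R=\delta_j\sqrt\rho$. □

**Lemma 11.** *In a working pass, the first two instructions of the call bring $a_j$ to its upper facet and shut its lock. The fifth brings it back, provided that the deeper start slacks are zero again. Meanwhile the only displacements of ancestors that enter are ordinary keys.*

*Proof.* The preceding cleaning has a round without slow rings. After that round all bases are regular, and as long as only ordinary keys are displaced, the gate multipliers are at most $N^{15}\cdot\mathrm{plog}$ in the units of Lemma 4. By part 1 of Lemma 3, no other displacement is improving.

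Under the first and fifth instructions, the locks of $a_j$ are pushed, and $T$ has price $\mp(1+o(1))N^6/10$. So the multipliers of the gate system are at most $N^6\cdot\mathrm{plog}$. They make no $\xi_r$, no $p^\pm$ and no deeper start slack improving. They reach the locks of level $j$ with the factor $N^{-9}$, so all of Lemma 3 still applies to these locks.

Under the first instruction, consider a vertex of the gate system with $T>0$. The displacements are at most $\mathrm{plog}\cdot T$ and have price at most $N^5$. Moving to the point where they and $T$ vanish gains $\Omega(N^6T)$, and increases no slow variable. By the observation before Lemma 8, $a_j$ promptly reaches its upper facet.

There the multipliers are at most $N^5\cdot\mathrm{plog}$, so $a_j$ stays, and the second instruction shuts its lock. Under the fifth instruction, use the direction that increases $T$ and fixes the displacements. □

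**Proof of Theorem 2.** We follow the process in time, and show that runs proceed as intended and that (I1)–(I3) persist. They hold at the origin, in stage $0$.

*The counter.* Consider the end of a pass of level $j$. The last cleaning has left the engaged slow locks shut, except for at most $g_0$ keys. By (C1) and (C3), all memory bits return to $0$, and their lower locks shut, before the counter moves.

By (C3), the counter then leaves the improving facet with the largest key classes. All its other engaged locks keep at least $g/2$ keys. So the polygon that moves is the lowest one not at its optimum, and it moves to the adjacent vertex in the order $0,\dots,K$. By (1), this reverses the prices of all lower polygons, including the sequencer. A new pass begins, and the hypotheses of Lemma 8 hold.

This is the reflected Gray code order. A run therefore has $(K+1)^D\ge N$ passes, and a backward run restores the starting state.

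*The ancestors.* Within a run, consecutive rounds without slow rings are at most $\mathrm{plog}\cdot\rho^{-5j}$ apart, not counting calls. The slow classes of the ancestors have size at most $\rho^{5j-1}$. By (C1), at most $g_0$ of them ring in between.

During a call, the rounds of the deeper levels take over. The gaps before, between and after the two runs of level $j+1$ last at most $\mathrm{plog}\cdot\rho^{-5j-3}$. Each gap contains at most $g_0$ rings that are slow for level $j$, and each adjoining part of a pass adds at most $g_0$. So a round never faces more than $3g_0$ slow displacements. No ancestor's lock loses more keys than this during a run, so no ancestor moves.

*The end of a run.* The last pass ends with a cleaning. As in Lemma 11, afterwards only ordinary keys are displaced, and the gate multipliers are at most $N^5\cdot\mathrm{plog}$. So Lemma 3 applies to the parent's locks, and the parent's sequencer advances. By (C1), it does so only after level $j$ has come to rest. Its newly engaged lock shuts before the next run leaves its first instruction.

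This establishes (I2). Condition (I1) is Lemma 10, and (I3) follows from Lemmas 8, 10 and 11. The whole process takes time $N^{L+1+o(1)}$, which is within the range considered.

Every working run of a level $j<L$ contains at least $N$ working runs of level $j+1$. The run of level $0$ therefore has at least $N^L$ pivots, with probability $1-o(1)$. □

## 5 Related Models

**Gaussian perturbations.** We deduce Theorem 1. Take the program of Theorem 2 with $L=5k+1$. It has $n$ variables, where $N^4\le n\le N^5$, and fewer than $2n$ inequalities. List the sign constraints first, negate the objective, and divide all inequalities by a common factor $N^{O(1)}$ so that the rows have norm at most $1$.

After the Gaussian perturbation, the program is almost surely nondegenerate. With probability $1-o(1)$, no entry has changed by more than $n\sigma$. Undo the scaling, and use the slacks of the $n$ perturbed sign constraints as coordinates. This affine change differs from the identity by at most $\sigma N^{O(1)}$, and it does not affect RANDOM-EDGE.

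In the new coordinates we have a program as in Theorem 2, with a perturbation of size $\sigma N^{O(1)}$. This is at most $N^{-C_0}$ if $C$ is a large enough absolute constant. Since $N^L>n^k$, Theorem 1 follows. □

**Other noise.** This argument uses only the size of the perturbation and nondegeneracy. Theorem 1 therefore holds for any noise that is entrywise at most $n^{-C}$ and gives a nondegenerate program, with arbitrary dependence between the entries.

**What remains open.** Our bound is superpolynomial, but we have not determined the true order of growth. The constant $C$ is large, and the starting basis is part of the construction. The proof says nothing about large $\sigma$, or about a start supplied by a separate first phase. In particular, it does not decide whether RANDOM-EDGE is polynomial on programs whose constraints are purely Gaussian.

## References

[1] N. Amenta & G. M. Ziegler: *Deformed products and maximal shadows of polytopes,* Contemporary Mathematics **223** (1999), 57–90.

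[2] E. Bach, A. E. Black, S. Huiberts & S. Kafer: *Beyond smoothed analysis: analyzing the simplex method by the book,* arXiv:2510.21613.

[3] E. Bach & S. Huiberts: *Optimal smoothed analysis of the simplex method,* arXiv:2504.04197.

[4] J. Balogh & R. Pemantle: *The Klee–Minty random edge chain moves with linear speed,* Random Structures & Algorithms **30** (2007), 464–483.

[5] M. Christ & M. Yannakakis: *The smoothed complexity of policy iteration for Markov decision processes,* in: Proc. 55th ACM Symposium on Theory of Computing, 2023.

[6] O. Friedmann, T. D. Hansen & U. Zwick: *Subexponential lower bounds for randomized pivoting rules for the simplex algorithm,* in: Proc. 43rd ACM Symposium on Theory of Computing, 2011, 283–292.

[7] B. Gärtner, M. Henk & G. M. Ziegler: *Randomized simplex algorithms on Klee–Minty cubes,* Combinatorica **18** (1998), 349–372.

[8] T. D. Hansen & U. Zwick: *Random-Edge is slower than Random-Facet on abstract cubes,* in: Proc. 43rd ICALP, 2016.

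[9] S. Huiberts, Y. T. Lee & X. Zhang: *Upper and lower bounds on the smoothed complexity of the simplex method,* TheoretiCS (2025), Article 23.

[10] N. Karmarkar & R. M. Karp: *The differencing method of set partitioning,* Technical Report, University of California, Berkeley, 1982.

[11] T. Kitahara & S. Mizuno: *A bound for the number of different basic solutions generated by the simplex method,* Math. Programming **137** (2013), 579–586.

[12] V. Klee & G. J. Minty: *How good is the simplex algorithm?,* in: Inequalities III, Academic Press, New York 1972, 159–175.

[13] J. Matoušek & T. Szabó: *RANDOM EDGE can be exponential on abstract cubes,* Advances in Mathematics **204** (2006), 262–277.

[14] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann & J. Spencer: *Coping with errors in binary search procedures,* J. Computer and System Sciences **20** (1980), 396–404.

[15] D. A. Spielman & S.-H. Teng: *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,* J. ACM **51** (2004), 385–463.
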